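# Minimax Rates in Irregular Correlated Random Coefficient Panels with Many Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of coefficients $p$ limits estimation of the average partial effect (APE) and the common coefficient drift in a correlated random coefficient panel with $n$ units and $T\ge p\ge3$ periods. Within-unit regressor variation is standard Gaussian, slopes and drift are bounded in Euclidean norm, and the conditional mean slope has $s\ge0$ bounded derivatives. For $k$ coordinates of the drift in one period, the minimax mean squared error has order
$$
\min\Big\{1,\ \frac{k}{n}\cdot\frac{T}{T-p+\mu}\Big\},\qquad
\mu=\max\Big\{\Big(\frac{kp^{s+1}}{n}\Big)^{\frac1{2s+2}},\Big(\frac{kp^{s+1}}{n}\Big)^{\frac1{2s+3}}\Big\},
$$
with constants depending only on $s$. The first-period APE has the same rate, with an additional term $k\log n/n$ when $T=p+1$. In the irregular case $T=p$, the local polynomial exponent of Chen, Jin and Ren (2026) applies only when $n\gtrsim kp^{s+1}$. In smaller samples exactly half a derivative is lost. The full vector of average slopes is consistently estimable if and only if $n/p^{(3s+2)/(2s+1)}\to\infty$. In the new regime, the bound is attained by a local polynomial regression run within each unit, across the small singular values of its design.

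## 1 Introduction

We ask how accurately average effects can be estimated in a panel with many correlated random coefficients and few or no spare periods. For units $i=1,\dots,n$ and periods $t=1,\dots,T$, the model is
$$
Y_{it}=\alpha_i+\lambda_t+z_{it}'(\beta_i+\delta_t)+\epsilon_{it},\qquad \lambda_1=0,\quad\delta_1=0. \tag{1}
$$
Each unit has $p$ coefficients: an intercept $\alpha_i$ and $p-1$ slopes $\beta_i$. They may depend on the history $Z_i=(z_{i1},\dots,z_{iT})'$. The targets are the drift $\delta_t$ and the first-period APE $\beta_0=\mathbb E\beta_i$.

When $T>p$, Chamberlain (1992) learns the drift from the $T-p$ residual degrees of freedom of each unit. When $T=p$ there are none. Graham and Powell (2012) then use *stayers*, units with nearly singular designs, and approach the rate $n^{-1/3}$. Sasaki and Ura (2026) and Chen, Jin and Ren (2026) improve on this by local polynomial methods. With order $m$, and a determinant density that is positive and finite at zero, the latter approach $n^{-(m+1)/(2m+3)}$. This is nearly parametric for large $m$.

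These results hold $p$ fixed, although the number of drift parameters grows like $p^2$. In their production function application, Chen, Jin and Ren (2026, Section 6.7) find that precision deteriorates sharply between $T=p=4$ and $T=p=5$, and they aggregate two inputs. This raises two questions. How much of the cost of a larger design is unavoidable? Can smoothness offset it?

We answer both when within-unit regressor variation is standard Gaussian, slopes and drift are bounded, and $\mathbb E[\beta_i\mid Z_i]$ has $s$ bounded derivatives. Suppose that $k$ coordinates are of interest, and put
$$
\tau=\frac{kp^{s+1}}{n},\qquad \mu=\max\{\tau^{1/(2s+2)},\tau^{1/(2s+3)}\}. \tag{2}
$$
Our theorem says that each unit behaves as if it had $T-p+\mu$ residual degrees of freedom. At $T=p$, the minimax mean squared error for either target has order
$$
\begin{cases}
p^{\frac{s+2}{2s+3}}\,(k/n)^{\frac{2s+2}{2s+3}}, & n\ge kp^{s+1},\\[4pt]
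\min\big\{1,\ p^{1/2}\,(k/n)^{\frac{2s+1}{2s+2}}\big\}, & n\le kp^{s+1}.
\end{cases} \tag{3}
$$
The first line has the familiar exponent, with $m=s$, and gives its price in $p$. The second is a regime that fixed-$p$ theory does not see. Its exponent in $n$ is that of the first line with $s-\frac12$ in place of $s$. Consistent estimation of all slopes requires $n\gg p^2$ without smoothness and $n\gg p^{5/3}$ with one derivative. No finite $s$ brings the requirement down to $p^{3/2}$. By comparison, $n\gg p$ suffices when $T\ge2p$.

The second regime calls for a new estimator. A typical unit is then nearly a stayer in many directions at once, and we fit a polynomial across those directions, unit by unit. Moving all the corresponding singular values to zero is a large change in the history in Frobenius norm, so a direct Taylor expansion loses powers of $p$. We instead use $s$ reflections that preserve the design distribution. They turn the bias into an $s$th-order finite difference along rank-one matrices.

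**Literature review.** Table 1 lists the closest results. Their conditions allow far more general designs than ours, but they do not track the dimension. The smoothness conditions also differ: Chen, Jin and Ren (2026) restrict conditional moments given the determinant, while we restrict the coefficient function. Chernozhukov et al. (2026) average debiased unit-level ridge estimates in nonseparable models. Botosaru and Powell (2026) allow more coefficients than periods when coefficient moments do not depend on the regressors. We know of no earlier bound that is sharp in $p$ for model (1). The proofs use the small singular value estimate of Szarek (1991) and the bidiagonalization of Golub and Kahan (1965). The lower bound follows the modulus-of-continuity idea of Donoho (1994).

*Table 1: Related results for correlated random coefficient panels*

| Paper | Dimensions | Method | Result |
|---|---|---|---|
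| Chamberlain (1992) | $T>p$, fixed | Within-unit residuals | Efficiency bound |
| Graham and Powell (2012) | $T=p$, fixed | Trimming | Rate near $n^{-1/3}$ |
| Pesaran and Yang (2026) | $T\ge p$, fixed | Shrunken mean group | Asymptotic normality |
| Sasaki and Ura (2026) | $T\ge p$, fixed | Local polynomial across units | Inference with slow movers |
| Chen, Jin and Ren (2026) | $T=p$, fixed | Local polynomial across units | Rate near $n^{-(m+1)/(2m+3)}$ |
| This paper | All $T\ge p\ge3$, Gaussian variation | Local polynomial across or within units | Minimax order in $(n,p,T,k)$ |

**Organization.** Section 2 describes the design, Section 3 the estimator, and Section 4 the theorem and its consequences. Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_t$ for a coordinate vector and $\iota$ for a vector of ones. The first $k$ coordinates of $x$ are $x_{[k]}$. Constants in $\lesssim$ and $\asymp$ depend only on $s$ and, where one appears, on the order of a moment or derivative.

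## 2 Correlated Random Coefficient Panel with Many Regressors

### 2.1 Setup

Put $q=p-1$ and $r=T-p$. Let $H$ be a $(T-1)\times T$ matrix with $HH'=I$ and $H\iota=0$, and define
$$
A_i=HZ_i\in\mathbb R^{(q+r)\times q},\qquad w_t=He_t .
$$
Then $\|w_t\|^2=1-1/T$ and $A_i'w_t=z_{it}-\bar z_i$, where a bar denotes the average over periods. With $\lambda_{it}=\lambda_t+\bar z_i'\delta_t$, model (1) gives
$$
HY_i=A_i\beta_i+\sum_{u=1}^Tw_u\,(w_u'A_i\delta_u)+\sum_{u=1}^Tw_u\lambda_{iu}+H\epsilon_i. \tag{4}
$$

**Condition 1.** $z_{it}=\gamma_i+g_{it}$, where the $g_{it}$ are independent $N(0,I_q)$ vectors, $\gamma_i$ is independent of them, and $\mathbb E\gamma_i\gamma_i'\preceq I_q$.

The law of the level $\gamma_i$ is unknown. Under Condition 1, $A_i$ has independent standard normal entries and is independent of $Z_i-H'A_i$.

### 2.2 Stayer Directions

Drop the index $i$. Let $\sigma_1\le\dots\le\sigma_q$ be the singular values of $A$, with left and right singular vectors $u_j$ and $v_j$. The slopes enter $u_j'HY$ only through $\sigma_jv_j'\beta_i$. We therefore call $u_j$ a *stayer direction* if $\sigma_j\le h$, for a bandwidth $h\le1$.

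The following heuristic explains (2). At $T=p$ a unit has about $h\sqrt p$ stayer directions on average. Each carries a share $1/p$ of the information about a given period, so the variance is of order $k\sqrt p/(nh)$. To imitate a drift of size $\varepsilon$ in all the other directions, the slopes must move by about $\varepsilon/(\sigma_j\sqrt p)$ along each $v_j$. For a unit with singular values near $h$, the total movement is
$$
\frac{\varepsilon}{h\sqrt p}\,\max\{1,h\sqrt p\}^{1/2}.
$$
This imitation varies on the scale $h$, so smoothness permits it when its size is at most $h^s$. Equating $\varepsilon^2$ with the variance gives $h\sqrt p=\mu$. The square root in the display is the lost half derivative.

## 3 Estimation

If $n<k$, we estimate both targets by zero. Suppose $n\ge k$, which implies $\mu\le\sqrt p$. We retain $\min\{T,2p\}$ periods if $T-p\ge\mu$, and $p$ periods otherwise. The retained periods include the first period and the target period. In this section $T$, $r$, $H$ and $A$ refer to the retained periods. The constants $\mu_0$, $C_0$ and $c_0$ depend only on $s$ and are chosen in the proof of Lemma 4.

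**Step 1: weights on the stayer directions.** For $w\in\{w_1,\dots,w_T\}$, define $\psi=\psi(A,w)\in\mathbb R^{T-1}$ as follows.

*(a) $T>p$.* Let $\psi$ be the projection of $w$ on the null space of $A'$. Set it to zero if $\|A\|>C_0\sqrt p$.

*(b) $T=p$ and $\mu<\mu_0$.* Put $h=c_0\mu/\sqrt p$. Take a bounded kernel $K$ supported on $[0,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le s+2$. Set
$$
\psi=\mathbb 1_{\mathcal E}\,\frac{K(\sigma_1/h)}{f(\sigma)}\,u_1u_1'w,\qquad
f(\sigma)=e^{-\sigma_1^2/2}\prod_{j\ge2}\Big(1-\frac{\sigma_1^2}{\sigma_j^2}\Big),
$$
where $\mathcal E=\{\sum_{j\ge2}h^2/\sigma_j^2\le\frac12,\ \sigma_q\le C_0\sqrt p\}$. Here the bias cancels across units.

*(c) $T=p$ and $\mu\ge\mu_0$.* Put $h=\mu/\sqrt p$ and $J=\max\{1,\lfloor s/2\rfloor\}$. Let $\psi$ be the shortest vector in the span of $\{u_j:\sigma_j\le h\}$ such that
$$
\psi'w=1,\qquad \psi'(AA')^jw=0\quad(1\le j\le J). \tag{5}
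$$
Set it to zero if there is no such vector, if $\|\psi\|^2>C_0p/\mu$, or if $\|A\|>C_0\sqrt p$.

In case (c), a nonzero $\psi$ makes $\psi'HY$ the first coefficient in the least squares regression of $u_j'HY$ on $(u_j'w)(1,\sigma_j^2,\dots,\sigma_j^{2J})$. The observations in that regression are the stayer directions of a single unit.

**Step 2: the drift.** Let $\kappa=q^{-1}\mathbb E[\psi'w\,\|A'w\|^2]$. This is a known number, the same for every period. Define
$$
\hat\Delta_t=\frac{T-1}{T\kappa}\cdot\frac1n\sum_{i=1}^nA_i'w_t\;\psi(A_i,w_t)'HY_i,\qquad \hat\delta_t=\hat\Delta_t-\hat\Delta_1 .
$$
The statistic $\hat\Delta_t$ estimates $\delta_t-\bar\delta$.

**Step 3: the average partial effect.** It remains to estimate the time-averaged effect $\theta=\beta_0+\bar\delta$. Let $a_{ij}$ be the residual from projecting column $j$ of $A_i$ on its other columns. Take a bounded function $\phi$ supported on $[0,1]$, equal to one on $[0,\frac12]$, with $\int x^l\phi(x)\,dx=0$ for $0\le l<s$. Put $h_*=n^{-1/(2s+3)}$ if $r=0$, and $h_*=n^{-1/2}$ otherwise. Set
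$$
\hat\theta_j=\frac1n\sum_{i=1}^n\Big\{1-\phi\Big(\frac{\|a_{ij}\|}{h_*}\Big)\Big\}\frac{a_{ij}'HY_i}{\|a_{ij}\|^2},\qquad
\hat\beta_0=\hat\theta+\hat\Delta_1 .
$$

## 4 Minimax Theory

### 4.1 Main result

**Condition 2.**

1. The units are i.i.d., and $(Y_i,Z_i)$ is observed.
2. $\|\beta_i\|\le1$ almost surely, and $\|\delta_t\|\le1$ and $|\lambda_t|\le1$ for every $t$.
3. $\mathbb E[\epsilon_i\mid Z_i]=0$ and $\operatorname{Var}(\epsilon_i\mid Z_i)\preceq I_T$.

The intercept $\alpha_i$ is unrestricted. The norm bounds keep the contribution of the regressors to each outcome of order one as $p$ grows.

**Condition 3.** For an integer $s\ge0$, the function $\beta(Z)=\mathbb E[\beta_i\mid Z_i=Z]$ has continuous derivatives of orders $j=1,\dots,s$, and for all $Z,B_1,\dots,B_j\in\mathbb R^{T\times q}$,
$$
\|D^j\beta(Z)[B_1,\dots,B_j]\|\le\|B_1\|_F\cdots\|B_j\|_F .
$$

For $s=0$ this imposes nothing. Let $\mathcal P_s$ be the set of models (1) that satisfy Conditions 1–3. For a target $\vartheta$, define
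$$
R_k(\vartheta)=\inf_{\hat\vartheta}\ \sup_{\mathcal P_s}\ \mathbb E\|\hat\vartheta-\vartheta_{[k]}\|^2,
$$
where the infimum is over all estimators.

**Theorem 1.** *Let $n\ge1$, $T\ge p\ge3$, $1\le k\le p-1$ and $2\le t\le T$, and define $\mu$ by (2). Under Conditions 1–3, with constants depending only on $s$,*
$$
R_k(\delta_t)\asymp\min\Big\{1,\ \frac kn\cdot\frac{T}{T-p+\mu}\Big\},
$$
$$
R_k(\beta_0)\asymp\min\Big\{1,\ \frac kn\Big(\frac{T}{T-p+\mu}+\mathbb 1[T=p+1]\log n\Big)\Big\}.
$$
*The estimators of Section 3 attain these orders. The lower bounds already hold when $\gamma_i=0$, $\lambda_t=0$, $\beta_i=\beta(Z_i)$ and the errors are standard normal.*

**Remark 1.** The theorem does not depend on the use of the Frobenius norm in Condition 3. The upper bound differentiates $\beta$ only along rank-one matrices. The functions in the lower bound satisfy the condition with the operator norm. Hence the theorem holds for every norm between the operator norm and the nuclear norm.

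### 4.2 Consequences for Design Size

**Corollary 1.** *Under Conditions 1–3 with $T=p\ge3$, both risks have the order (3). For fixed $s$, along any sequence $(n,p,k)$, they tend to zero if and only if*
$$
\frac{n}{k\,p^{(s+1)/(2s+1)}}\to\infty .
$$

*Proof.* Substituting (2) in Theorem 1 gives (3). The risks vanish exactly when
$$
\frac{n\mu}{kp}=\max\Big\{\Big(\frac{n}{kp^{(s+1)/(2s+1)}}\Big)^{\frac{2s+1}{2s+2}},\ \Big(\frac{n}{kp^{(s+2)/(2s+2)}}\Big)^{\frac{2s+2}{2s+3}}\Big\}\to\infty .
$$
Since $\frac{s+1}{2s+1}\le\frac{s+2}{2s+2}$, this is equivalent to divergence of the first ratio. ∎

**Remark 2 (the value of extra periods).** For fixed $p$, one extra period makes the drift root-$n$ estimable. When $n\le kp^{s+1}$, by contrast, adding $O(\mu)$ periods to a square design changes the minimax risk only by a constant factor.

With $\gamma_i=0$, standard normal errors and $r\ge1$, Chamberlain's information for $\delta_t$ is at most $\mathbb E[\|P_0w_t\|^2z_tz_t']$, where $P_0$ projects on the null space of $A'$. By the Cauchy–Schwarz inequality this matrix has norm $O(r/T)$. The efficiency bound for $k$ coordinates is therefore at least of order $kT/(nr)$. When $r\ll\mu$, the minimax risk is smaller than this by an unbounded factor. The two results are compatible because $\mu\to0$ when $p$ is fixed.

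**Remark 3 (averaging over time).** At $T=p$, the proof shows that each coordinate of $\theta=\beta_0+\bar\delta$ is estimated with mean squared error $O(n^{-(2s+2)/(2s+3)})$, uniformly in $p$. The growth with $p$ in (3), at fixed $k$, thus comes from asking for the effect in a particular period when the coefficients drift.

## 5 Conclusion

With Gaussian within-unit variation, smoothness supplies each unit with the equivalent of $\mu$ extra periods. At $T=p$ this reproduces the fixed-$p$ local polynomial exponent when $n\ge kp^{s+1}$. In smaller samples no estimator avoids the loss of half a derivative, and the optimal order is attained by pooling many nearly singular directions within each unit.

The lower bounds apply to any larger class of designs. The upper bounds use rotation invariance, and we have not shown that they extend to other designs, such as the degenerate determinant densities of Chen, Jin and Ren (2026). We also determine only the order of the risk, not its constant.

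## Appendix A. Lemmas

In Lemmas 1–3, $A$ is a $(q+r)\times q$ standard Gaussian matrix and $w$ is a fixed vector with $\frac12\le\|w\|^2\le1$. Write
$$
N(x)=\#\{j\le q:\sigma_j\le x\},\qquad M(x)=\sum_{j\le q}\frac{x^2}{\sigma_j^2+x^2},
$$
and let $\pi$ be the measure with mass $(u_j'w)^2$ at $\sigma_j$. Note that $N(x)\le2M(x)$.

**Lemma 1 (known facts).**

1. *(Szarek, 1991, Theorem 1.2.) If $r=0$, then $\mathbb P(\sigma_j\le x)\le(Cx\sqrt q/j)^{j^2}$ for all $j\le q$ and $x>0$, with $C$ universal.*
2. *The matrices of left and right singular vectors can be taken Haar distributed, independent of each other and of $\sigma$. If $r=0$, the density of $\sigma$ is proportional to $e^{-\|\sigma\|^2/2}\prod_{i<j}(\sigma_j^2-\sigma_i^2)$ (see Edelman, 1988). Also $\mathbb E\|A\|\le\sqrt{q+r}+\sqrt q$ (Davidson and Szarek, 2001).*
3. *If $O$ is a Haar orthogonal $d\times d$ matrix and $B$ is fixed, then $(\mathbb E|\operatorname{tr}BO|^l)^{1/l}\lesssim\|B\|_F/\sqrt d$ for $l\ge1$.*

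Part 3 is the Gaussian comparison of Marcus and Pisier (1981). In the polar decomposition $G=O(G'G)^{1/2}$ of a Gaussian matrix, $\mathbb E[G\mid O]=c_dO$ with $c_d\gtrsim\sqrt d$, and Jensen's inequality applies. We also use two elementary facts. First, $\mathbb P(\chi_d^2\ge cd)\ge0.99$ for a universal $c>0$. Second, distinct columns of a Haar matrix of size $T-1$ satisfy
$$
\mathbb E[(u_i'w)^2(u_j'w)^2]=\|w\|^4/(T^2-1). \tag{6}
$$

**Lemma 2 (small singular values).**

1. *For all $q\ge1$, $r\ge0$, $x>0$ and integers $l\ge1$, $\ \mathbb EM(x)^l\lesssim x\sqrt p\,(1+x\sqrt p)^{l-1}$.*
2. *Let $r=0$. For every $\varepsilon>0$ there are $\Lambda\ge2$ and $c>0$, depending only on $\varepsilon$, such that for $p^{-1/2}\le x\le1$,*
$$
\mathbb P\big(\pi[x/\Lambda,\Lambda x]\ge cx/\sqrt p\big)\ge1-\varepsilon .
$$

In the next two lemmas, $\tilde\beta$ is any function of $A$ with $\|\tilde\beta\|\le1$ that satisfies the derivative bounds of Condition 3.

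**Lemma 3 (reflections).** *Let $r=0$ and $h\le1$. Suppose that $\psi(A)$ lies in the span of $\{u_j:\sigma_j\le h\}$, that $\psi'(AA')^jw=0$ for $1\le j\le\lfloor s/2\rfloor$, and that $\psi(O_1AO_2')=O_1\psi(A)$ for all orthogonal $O_1,O_2$ with $O_1w=w$. Then for every unit vector $b$,*
$$
\big|\mathbb E[(w'Ab)\,\psi'A\tilde\beta(A)]\big|\le h^{s+1}\,\mathbb E\big[\|\psi\|\,(|w'Ab|+3s)\big].
$$

**Lemma 4 (the weights).** *Let $n\ge k$, and let $T$ and $r$ refer to the retained periods. The constants in Section 3 can be chosen so that, in each of cases (a)–(c), $\kappa>0$, $\mathbb E[\psi'AA'w]=0$, and*
$$
\frac{\mathbb E\|\psi\|^2}{\kappa^2}\lesssim\frac{p}{r+\mu},\qquad
\frac{\|\mathbb E[A'w\;\psi'A\tilde\beta(A)]\|^2}{\kappa^2}\lesssim\frac{kp}{n(r+\mu)} .
$$

**Lemma 5 (slopes that imitate a drift).** *Let $\gamma_i=0$, $0<h\le1$ and $\nu=r+h\sqrt p$. For each period $t$ and unit vector $b\in\mathbb R^q$ there is a smooth function $\eta_{t,b}(Z)\in\mathbb R^q$ with the following properties.*

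1. *$\|D^l\eta_{t,b}\|\lesssim h^{-l-1}\sqrt{(1+\nu)/T}$ everywhere, for each $l\ge0$, along directions of operator norm at most one.*
2. *$\mathbb E\|w_t\,z_t'b+A\eta_{t,b}\|^2\lesssim\nu/T$.*
3. *$\mathbb E\eta_{t,b}=\varsigma b$ for a scalar $\varsigma$ that depends on neither $t$ nor $b$.*

### Proof of Lemma 2

**Step 1 (Moments).** Deleting rows can only decrease $A'A$, so we may take $r=0$. Put $y=x\sqrt p$. By Lemma 1.1,
$$
\mathbb EN(x)^l\le\sum_j l\,j^{l-1}\min\{1,(Cy/j)^{j^2}\}\lesssim y(1+y)^{l-1}.
$$
Indeed, the terms with $j<2Cy$ sum to $O(y^l)$, and for the others $(Cy/j)^{j^2}\le Cy\,2^{1-j^2}$. Since $M(x)\le\sum_{j\ge0}4^{1-j}N(2^jx)$, Minkowski's inequality gives part 1.

**Step 2 (Mass near $x$).** By rotation take $w$ proportional to $e_1$. Let $a'$ be the first row of $A$ and $A_-$ the remaining rows. The Schur complement formula gives
$$
1/[(AA'+x^2I)^{-1}]_{11}=x^2+x^2a'(A_-'A_-+x^2I)^{-1}a . \tag{7}
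$$
By interlacing, the mean of the right side is at most $x^2+1+\mathbb EM(x)\lesssim x\sqrt p$. Markov's inequality then shows that, with probability at least $1-\varepsilon/2$,
$$
\int\frac{x^2}{\sigma^2+x^2}\,d\pi(\sigma)=x^2w'(AA'+x^2I)^{-1}w\ge c'\varepsilon\,x/\sqrt p .
$$
Moreover $\mathbb E\pi[0,y]\le\mathbb EN(y)/q\lesssim y/\sqrt p$ for every $y>0$. Summing over dyadic intervals, the part of the integral outside $[x/\Lambda,\Lambda x]$ has mean $O(x/(\Lambda\sqrt p))$. For large $\Lambda$, this part is below $c'\varepsilon x/(2\sqrt p)$ with probability at least $1-\varepsilon/2$. The integrand is at most one, so part 2 follows. ∎

### Proof of Lemma 3

Since $\|A'\psi\|\le h\|\psi\|$, the case $s=0$ is immediate. Let $s\ge1$ and $F(A)=(w'Ab)\tilde\beta(A)$.

**Step 1 (Bidiagonalization).** Let
$$
\mathcal A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}.
$$
Apply Gram–Schmidt to the vectors $\mathcal A^j\binom{\psi}{0}$, $j=1,2,\dots$, obtaining $f_1,f_2,\dots$. If the process stops, set the later vectors and coefficients to zero. The odd-numbered vectors lie in the second factor of $\mathbb R^q\oplus\mathbb R^q$, and the even-numbered ones in the first. Symmetry of $\mathcal A$ gives
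$$
\mathcal Af_j=d_{j-1}f_{j-1}+d_jf_{j+1},\qquad d_0=0 .
$$
All these vectors lie in the spectral subspace of $\mathcal A$ for $[-h,h]$, so $|d_j|\le h$. We can thus write
$$
\mathcal A=\mathcal A_0+\sum_{j=1}^sd_j(f_jf_{j+1}'+f_{j+1}f_j'),\qquad \mathcal A_0f_j=0\quad(j\le s).
$$
The upper right block of this identity reads $A=A_0+\sum_{j\le s}B_j$, where each $B_j$ has rank at most one and norm at most $h$.

**Step 2 (Sign changes).** Let $G$ be the compact group of orthogonal pairs $(O_1,O_2)$ with $O_1w=w$, acting by $A\mapsto O_1AO_2'$. For $\chi\in\{-1,1\}^s$, consider the orthogonal map that multiplies $f_j$ by $\chi_j\chi_{j+1}\cdots\chi_s$ for $j\le s$ and fixes the orthogonal complement. For $2j\le s$, the vector $f_{2j}$ lies in the span of $AA'\psi,\dots,(AA')^j\psi$, and so is orthogonal to $w$. The map therefore belongs to $G$. It sends $A$ to
$$
A_\chi=A_0+\sum_{j\le s}\chi_jB_j .
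$$
Because $\binom{0}{A'\psi}$ is a multiple of $f_1$, equivariance gives $A_\chi'\psi(A_\chi)=\chi_1\cdots\chi_s\,A'\psi(A)$.

**Step 3 (The law is preserved).** The construction is equivariant, so $(gA)_\chi=gA_\chi$ for $g\in G$. Let $g$ be Haar on $G$ and independent of $A$. Given $A$, the matrices $gA_\chi$ and $gA$ have the same law, because $A_\chi$ lies in the orbit of $A$. Hence
$$
A_\chi\overset d=(gA)_\chi=gA_\chi\overset d=gA\overset d=A .
$$

**Step 4 (A finite difference).** Replace $A$ by $A_\chi$ in $\mathbb E[\psi'AF(A)]$ and average over $\chi$. This gives
$$
\begin{aligned}
\mathbb E[\psi'AF(A)]&=\mathbb E\Big[\psi'A\;2^{-s}\sum_\chi\chi_1\cdots\chi_s\,F(A_\chi)\Big]\\
&=\mathbb E\Big[\psi'A\;2^{-s}\int_{[-1,1]^s}D^sF\Big(A_0+\sum_jx_jB_j\Big)[B_1,\dots,B_s]\,dx\Big].
\end{aligned}
$$
The argument of $D^sF$ is within $2sh$ of $A$. By the product rule, the integrand has norm at most $h^s(|w'Ab|+2sh+s)$. The bound $\|A'\psi\|\le h\|\psi\|$ completes the proof. ∎

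### Proof of Lemma 4

Since $T\le2p$, we can take $C_0$ so large that $\mathbb P(\|A\|\le C_0\sqrt p)\ge0.99$. The norm in the last assertion is the supremum over unit vectors $b$ of $|\mathbb E[\psi'AF(A)]|$, with $F(A)=(w'Ab)\tilde\beta(A)$.

**Step 1 (Case (a)).** Here $A'\psi=0$, so both expectations involving $\psi'A$ vanish. We have $\mathbb E\|\psi\|^2\le r/(T-1)$, and (6) gives
$$
\kappa=\frac{r\|w\|^4}{q(T^2-1)}\,\mathbb E\big[\|A\|_F^2\,\mathbb 1\{\|A\|\le C_0\sqrt p\}\big]\gtrsim\frac rp .
$$
The claim follows because $r\ge\mu$ in this case.

**Step 2 (Case (c)).** Take $\Lambda$ from Lemma 2.2 with $\varepsilon=1/(4J+4)$, and set $\mu_0=\Lambda^{3J+1}$. The points $x_j=h\Lambda^{-3j-1}$, $0\le j\le J$, then lie in $[p^{-1/2},1]$. The intervals $I_j=[x_j/\Lambda,\Lambda x_j]$ lie in $[0,h]$ and are separated by gaps of order $h$. With probability at least $3/4$, each has $\pi$-mass $\gtrsim h/\sqrt p=\mu/p$.

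On that event, let $Q$ be a polynomial of degree at most $J$. Lagrange interpolation at the minimizers of $Q(\sigma^2)^2$ on the $I_j$ gives
$$
Q(0)^2\lesssim\sum_{j=0}^J\min_{\sigma\in I_j}Q(\sigma^2)^2\lesssim\frac p\mu\int_{[0,h]}Q(\sigma^2)^2\,d\pi(\sigma).
$$
The Gram matrix of the constraints (5) is nonsingular, since $\pi$ has at least $J+1$ atoms in $[0,h]$. The squared norm of the shortest solution is the first diagonal entry of its inverse. This equals
$$
\sup_{Q\ne0}\ Q(0)^2\Big/\int_{[0,h]}Q(\sigma^2)^2\,d\pi(\sigma)\ \lesssim\ p/\mu .
$$
After enlarging $C_0$, we therefore have $\mathbb P(\psi\ne0)\ge1/2$. Since $\|A'w\|^2/\|w\|^2\sim\chi^2_q$, it follows that
$$
\kappa=q^{-1}\mathbb E[\mathbb 1\{\psi\ne0\}\|A'w\|^2]\gtrsim1 .
$$
By construction $\psi'AA'w=0$ and $\|\psi\|^2\le C_0p/\mu$. Lemma 3 bounds the squared bias by a constant times $h^{2s+2}p/\mu$. Here $\mu>1$, so $h^{2s+2}=k/n$, as required.

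**Step 3 (Case (b): normalization).** By Lemma 1.2, the conditional density of $\sigma_1$ given $\sigma_2,\dots,\sigma_q$ is $f_0f(\sigma)$ on $[0,\sigma_2]$. Both the normalizer $f_0$ and the event $\mathcal E$ depend only on $\sigma_2,\dots,\sigma_q$. On $\mathcal E$ we have $\sigma_2>h$, and $f\ge1/4$ for $\sigma_1\le h$. Thus, for a function $\Gamma$ of the singular values and vectors,
$$
\mathbb E\Big[\mathbb 1_{\mathcal E}\frac{K(\sigma_1/h)}{f(\sigma)}\Gamma\Big]=h\,\mathbb E\Big[\mathbb 1_{\mathcal E}f_0\int_0^1K(x)\,\Gamma|_{\sigma_1=hx}\,dx\Big]. \tag{8}
$$
In addition, $h\mathbb E[\mathbb 1_{\mathcal E}f_0]\le4\mathbb P(\sigma_1\le h)\lesssim\mu$. We get $\mathbb E\|\psi\|^2\lesssim\mu/p$, and $\int x^2K=0$ gives $\mathbb E[\psi'AA'w]=0$. The same moment condition and (6) give
$$
\kappa=\frac{h\|w\|^4}{q(T^2-1)}\,\mathbb E\Big[\mathbb 1_{\mathcal E}f_0\sum_{j\ge2}\sigma_j^2\Big].
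$$

If $M(h)\le1/4$, then $\sigma_1>h$ and $\sum_jh^2/\sigma_j^2\le2M(h)\le1/2$. By Lemma 2.1, we can choose $c_0$ with $c_0\mu_0$ so small that $\mathbb P(\mathcal E)\ge0.9$. Since $q\ge2$, we have $\sum_{j\ge2}\sigma_j^2\ge\frac12\|A\|_F^2\gtrsim q^2$ with probability at least $0.99$. By Lemma 2.2, $\sigma_1\le x_*:=C/\sqrt p$ with probability at least $0.9$, for a suitable $C$.

Finally, $f\le1$ implies $f_0\ge x_*^{-1}\mathbb P(\sigma_1\le x_*\mid\sigma_2,\dots,\sigma_q)$. The expectation in the formula for $\kappa$ is therefore $\gtrsim q^2\sqrt p$. Hence $\kappa\gtrsim\mu/p$, which proves the variance bound.

**Step 4 (Case (b): bias).** Put $A^0=A-\sigma_1u_1v_1'$ and apply (8) to
$$
\Gamma=\sigma_1\,(u_1'w)\,v_1'F(A^0+\sigma_1u_1v_1').
$$
Expand $F$ in $\sigma_1$ to degree $s-1$, with an empty expansion if $s=0$. The kernel annihilates the polynomial terms. The remainder in $\Gamma$ is $O(h^{s+1}|u_1'w|(1+|w'A^0b|))$.

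Given singular values in $\mathcal E$, we have $\mathbb E(u_1'w)^2\le1/q$ and $\mathbb E(w'A^0b)^2\le\|A^0\|_F^2/q^2\lesssim1$. So $|\mathbb E[\psi'AF(A)]|\lesssim\mu h^{s+1}/\sqrt p$. Its square, divided by $\kappa^2$, is at most of order
$$
ph^{2s+2}\lesssim\mu^{2s+2}p^{-s}\lesssim\frac{\tau p^{-s}}{\mu}=\frac{kp}{n\mu},
$$
because $\mu^{2s+3}\le\mu_0\tau$ when $\mu<\mu_0$. ∎

### Proof of Lemma 5

**Step 1 (Construction).** Write $w=w_t$, $\zeta=z_t'b$ and $h_j=2^jh$ for $j\ge0$. Define
$$
R_j=(AA'+h_j^2I)^{-1},\qquad\rho_j=w'R_jw,\qquad S_j=(1+\zeta^2)\rho_j,\qquad S_*=\frac{1+\nu}{Th^2}.
$$
Fix a smooth function $\varphi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $\varphi_j=\varphi(2^{j/2}S_j/S_*)$ and
$$
\eta_{t,b}=-\zeta\sum_{j\ge0}\varphi_j\,A'(R_j-R_{j+1})w .
$$
Without the cutoffs, this would telescope to the ridge solution $-\zeta A'R_0w$.

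**Step 2 (Derivatives).** With $\mathcal A$ defined as in the proof of Lemma 3,
$$
(\mathcal A-\mathrm ih_jI)^{-1}\binom w0=\binom{\mathrm ih_jR_jw}{A'R_jw}. \tag{9}
$$
This vector has squared norm $\rho_j$, and the resolvent has norm at most $1/h_j$. Differentiating the resolvent gives
$$
\|D^l(A'R_jw)\|\le l!\,h_j^{-l}\sqrt{\rho_j},\qquad |D^l\rho_j|\lesssim h_j^{-l}\rho_j .
$$
Since $\zeta$ is linear with norm one and $h\le1$, we get $|D^lS_j|\lesssim h^{-l}S_j$, and hence $|D^l\varphi_j|\lesssim h^{-l}$. Using $\rho_{j+1}\le\rho_j$, the $l$th derivative of the $j$th term of $\eta_{t,b}$ is bounded by a constant times
$$
h^{-l}\sqrt{S_j}\;\mathbb 1\{S_j\le2^{1-j/2}S_*\}\lesssim h^{-l}2^{-j/4}\sqrt{S_*} .
$$
Summing over $j$ proves smoothness and part 1.

**Step 3 (Moments).** Condition on the singular values. By Lemma 1.3 and Minkowski's inequality, every fixed $L^l$ norm of $\rho_j$ is $O((r+M(h_j))/(Th_j^2))$. Applying Lemma 1.3 to the right and then the left singular vectors, every fixed $L^l$ norm of $w'Ab$ is $O(\|A\|_F/\sqrt{Tq})$. Also $\zeta=w'Ab+\bar z'b$, where $\bar z'b\sim N(0,1/T)$ is independent of $A$. The Cauchy–Schwarz inequality gives
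$$
\mathbb ES_j^l\lesssim(Th_j^2)^{-l}\,\mathbb E\Big[\Big(1+\frac{\|A\|_F^2}{Tq}\Big)^l\,(r+M(h_j))^l\Big].
$$
The radius $\|A\|_F$ is independent of $A/\|A\|_F$. For a given direction, the first factor increases with the radius and the second decreases. The expectation is therefore at most the product of the two expectations. With $\nu_j=r+h_j\sqrt p\le2^j\nu$, Lemma 2.1 yields
$$
\mathbb ES_j^l\lesssim\nu_j(1+\nu_j)^{l-1}(Th_j^2)^{-l}. \tag{10}
$$

**Step 4 (The residual).** From $AA'R_j=I-h_j^2R_j$ and $h_j^2R_j\to I$,
$$
w\zeta+A\eta_{t,b}=\zeta h^2R_0w+\zeta\sum_{j\ge0}(1-\varphi_j)(h_{j+1}^2R_{j+1}-h_j^2R_j)w .
$$
By (9), its norm is at most
$$
h\sqrt{S_0}+3\sum_{j\ge0}h_j\sqrt{S_j}\;\mathbb 1\{S_j>2^{-j/2}S_*\}.
$$
By (10), $h^2\mathbb ES_0\lesssim\nu/T$, and
$$
h_j^2\,\mathbb E\big[S_j\mathbb 1\{S_j>2^{-j/2}S_*\}\big]\le\frac{2^{3j/2}h_j^2}{S_*^3}\,\mathbb ES_j^4
\lesssim\frac{\nu_j}{T}\Big(\frac{2^{j/2}(1+\nu_j)}{4^j(1+\nu)}\Big)^3\le2^{-j/2}\frac\nu T .
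$$
Minkowski's inequality proves part 2.

**Step 5 (The mean).** For orthogonal $O$ we have $\eta_{t,O'b}(ZO)=O'\eta_{t,b}(Z)$, and so $\mathbb E\eta_{t,O'b}=O'\mathbb E\eta_{t,b}$. This forces $\mathbb E\eta_{t,b}=\varsigma b$, with $\varsigma$ free of $b$. Permuting the periods shows that $\varsigma$ is free of $t$. ∎

## Appendix B. Proof of the main theorem

**Step 1 (Reductions).** Since $\tau\le p^{s+2}/n$,
$$
\mu\le p\,n^{-1/(2s+3)}\le p . \tag{11}
$$
Thus $T/(T-p+\mu)\ge1$, and both claimed orders equal one when $n\le k$. The zero estimator always has risk at most one, and minimax risk is nonincreasing in $n$. It therefore suffices to treat $n\ge k$. In the upper bounds we project the estimates of the first $k$ coordinates on the unit ball, which caps the loss at four and never increases it.

Steps 2–4 prove the upper bounds and use only the retained periods. In each case of the retention rule, the retained value of $p/(r+\mu)$ is at most twice the original value of $T/(T-p+\mu)$.

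Pad $H$ with zero columns for the discarded periods. Then $A=HZ$ remains independent of $Z-H'A$. Hence $\tilde\beta(A)=\mathbb E[\beta_i\mid A]$ is an average of translates of $\beta(H'A)$, and it satisfies the bounds required in Lemma 4. The variables $\lambda_{iu}$ are independent of $A$, and $\mathbb E\lambda_{iu}^2\lesssim1$.

For any weight vector $\psi$, put $\omega_u=w_u'\psi$. Then $\sum_u\omega_u=0$ and $\sum_u\omega_u^2=\|\psi\|^2$. By (4),
$$
\psi'HY=\psi'A\beta_i+\sum_u\omega_uw_u'A\delta_u+\sum_u\omega_u\lambda_{iu}+\psi'H\epsilon . \tag{12}
$$

**Step 2 (Mean of the drift estimator).** Let $\psi=\psi(A,w_t)$. Multiply (12) by $A'w_t$ and take expectations. The last term has mean zero. So does the third, because $\psi$ depends on $A$ only through $AA'$ and $A\overset d=-A$.

Invariance under $A\mapsto AO$ gives $\mathbb E[\omega_uA'w_tw_u'A]=\kappa_uI_q$ for scalars $\kappa_u$, with $\kappa_t=\kappa$. A permutation of the periods other than $t$ acts on $A$ by a left orthogonal map that fixes $w_t$. Hence the $\kappa_u$ with $u\ne t$ are equal. Since $\sum_uw_uw_u'=I$, Lemma 4 gives
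$$
\sum_u\kappa_u=q^{-1}\mathbb E[\psi'AA'w_t]=0 .
$$
So $\kappa_u=-\kappa/(T-1)$ for $u\neq t$, and
$$
\mathbb E\hat\Delta_t=\delta_t-\bar\delta+\frac{T-1}{T\kappa}\,\mathbb E[A'w_t\;\psi'A\tilde\beta(A)] .
$$

**Step 3 (Variance of the drift estimator).** Let $\zeta$ be any coordinate of $A'w_t$. We show that $\zeta$ times each term of (12) has second moment $O(\mathbb E\|\psi\|^2)$.

Replace $A$ by $AO$, with $O$ Haar and independent. This leaves $\psi$ unchanged, and $\|A\|\le C_0\sqrt p$ wherever $\psi\neq0$. By Lemma 1.3, the conditional fourth moment of $\zeta$ given $AA'$ is bounded there. This handles the first term of (12), since $\|A'\psi\|\le\|\psi\|$, and the last, by Condition 2.3.

After the replacement, the second term is $\operatorname{tr}(BO)$ with $B=\sum_u\omega_u\delta_uw_u'A$. We have
$$
\|B\|_F\le\Big\|\sum_u\omega_u\delta_ue_u'\Big\|_F\,\|H'A\|\le\|\psi\|\,\|A\| .
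$$
Its conditional fourth moment is thus $O(\|\psi\|^4)$, and the Cauchy–Schwarz inequality applies.

For the third term, let $\lambda_*$ be the average of the $\lambda_{iu}$ over $u\neq t$. The term equals
$$
\omega_t(\lambda_{it}-\lambda_*)+\sum_{u\ne t}\omega_u(\lambda_{iu}-\lambda_*).
$$
The $\omega_u$ with $u\ne t$ are exchangeable. Given the $\lambda_{iu}$, the last sum therefore has second moment $(\mathbb E\omega_v^2-\mathbb E\omega_v\omega_{v'})\sum_{u\neq t}(\lambda_{iu}-\lambda_*)^2$, for distinct $v,v'\ne t$. The first factor is at most $2\mathbb E\|\psi\|^2/(T-1)$. Hence
$$
\mathbb E\Big(\sum_u\omega_u\lambda_{iu}\Big)^2\lesssim\mathbb E\|\psi\|^2 . \tag{13}
$$
Multiplication by $\zeta$ changes this only by a constant, by the conditional moment bound. Combining Steps 2 and 3 with Lemma 4,
$$
\mathbb E\|(\hat\Delta_t-\delta_t+\bar\delta)_{[k]}\|^2\lesssim\frac{kp}{n(r+\mu)} . \tag{14}
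$$
Applying (14) to periods $t$ and $1$ proves the upper bound for $\delta_t$.

**Step 4 (The time-averaged effect).** Fix $j$ and write $a=a_{ij}$, $\phi_a=\phi(\|a\|/h_*)$ and $\psi=(1-\phi_a)a/\|a\|^2$. Then $\psi'A=(1-\phi_a)e_j'$, and $\psi(OA)=O\psi(A)$ for every orthogonal $O$. In particular, $\mathbb E\psi=0$, the pairs $(\omega_u,A'w_u)$ are exchangeable, and (13) holds.

Apply a uniform random permutation to these pairs in the second term of (12). Its mean over the permutation is $(1-\phi_a)\bar\delta_j$. By the variance formula of Hoeffding (1951), its variance over the permutation is at most
$$
\frac1{T-1}\sum_{u,v}\omega_v^2(w_v'A\delta_u)^2 .
$$
Left invariance and Lemma 1.3 give
$$
\mathbb E[\omega_v^2(w_v'A\delta_u)^2]\lesssim T^{-2}\,\mathbb E[\|\psi\|^2\|A\delta_u\|^2]\lesssim T^{-1}(1+\mathbb E\|\psi\|^2).
$$
For the second inequality, note that $\|A\delta_u\|^2=\delta_{uj}^2\|a\|^2+\|(A-ae_j')\delta_u\|^2$. The last term has mean at most $T$ and is independent of $\|a\|^2\sim\chi^2_{r+1}$, which determines $\|\psi\|$.

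It follows that
$$
\mathbb E\hat\theta_j-\theta_j=-\mathbb E[\phi_a(\tilde\beta_j(A)+\bar\delta_j)],\qquad
n\operatorname{Var}\hat\theta_j\lesssim1+\mathbb E\big[\|a\|^{-2}\mathbb 1\{\|a\|\ge h_*/2\}\big].
$$

If $r\ge1$, the bias is $O(\mathbb P(\|a\|\le n^{-1/2}))=O(1/n)$. The variance is $O((1+\log n)/n)$ for $r=1$ and $O(1/n)$ for $r\ge2$. The retained value $r=1$ arises only when the original panel has $T=p+1$.

If $r=0$, then $a=\xi a_0$, where $a_0$ is a unit normal to the other columns and $\xi\sim N(0,1)$ is independent of $(a_0,A-ae_j')$. As a function of $\xi$, the product of $\tilde\beta_j+\bar\delta_j$ and the normal density has a bounded $s$th derivative. The moment conditions on $\phi$ then give a bias of $O(h_*^{s+1})$. The variance is $O(1/(nh_*))$. By (11),
$$
\mathbb E(\hat\theta_j-\theta_j)^2\lesssim n^{-(2s+2)/(2s+3)}\le\frac{p}{n\mu}.
$$
Summing over $j\le k$ and adding (14) for period 1 proves the upper bound for $\beta_0$.

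**Step 5 (The main lower bound).** Return to all $T$ periods. Take $\gamma_i=0$, $\lambda_u=0$ and independent standard normal errors. Apply Lemma 5 with $h=\mu/\sqrt p$, so that $\nu=T-p+\mu$. For a small constant $c$, put
$$
\varepsilon^2=c\min\Big\{1,\frac{kT}{n\nu}\Big\}.
$$
Let $P_{t,b}$ be the model whose slope in period $u$ is $\varepsilon\eta_{t,b}(Z)+\varepsilon b\,\mathbb 1[u=t]$. Choose $\alpha_i$ so that the entries of $\mathbb E[Y_i\mid Z_i]$ sum to zero. In the normalization of (1):

- for $t\ge2$, $\beta(Z)=\varepsilon\eta_{t,b}$, $\ \delta_t=\varepsilon b$ and $\beta_0=\varsigma\varepsilon b$;
- for $t=1$, $\beta(Z)=\varepsilon(b+\eta_{1,b})$, $\ \delta_u=-\varepsilon b$ for $u\ge2$, and $\beta_0=(1+\varsigma)\varepsilon b$.

By the definition of $\mu$,
$$
\varepsilon^2h^{-2s-2}\,\frac{1+\nu}{T}\le c\,\tau\mu^{-2s-2}\Big(1+\frac1\mu\Big)\le2c .
$$
Lemma 5.1 therefore places these models in $\mathcal P_s$ when $c$ is small. Let $P_0$ be the model with all coefficients zero. By Lemma 5.2, the Kullback–Leibler divergence between the samples is
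$$
\mathrm{KL}(P_{t,b}^n,P_0^n)=\frac{n\varepsilon^2}2\,\mathbb E\|w_tz_t'b+A\eta_{t,b}\|^2\lesssim ck .
$$

We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $P_0$ and $L\ge2$ alternatives have targets at mutual distance at least $d$, and that every alternative has sample divergence at most $\frac1{16}\log L$ from $P_0$. Then the minimax mean squared error is at least a universal constant times $d^2$.

Let $b$ range over a $\frac12$-separated set of $L\ge2$ unit vectors supported on the first $k$ coordinates, with $\log L\gtrsim k$. For small $c$, the models $P_{t,b}$ give $R_k(\delta_t)\gtrsim\varepsilon^2$. Since $\max\{|\varsigma|,|1+\varsigma|\}\ge\frac12$, one of the families $P_{1,b}$ and $P_{2,b}$ gives $R_k(\beta_0)\gtrsim\varepsilon^2$.

**Step 6 (The logarithm at $T=p+1$).** Let $C_1$ be a large constant. If $n<p^{C_1}$, then $\log n\lesssim\sqrt p\lesssim T/(1+\mu)$, and Step 5 suffices. Otherwise put
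$$
h=(k/n)^{1/(2s+4)},\qquad \ell=\mathbb E[(A'A+h^2I)^{-1}]_{11}.
$$
Apply (7) to $A'$. The other $q-1$ columns of $A$ span a subspace of codimension two. So $1/[(A'A+h^2I)^{-1}]_{11}$ is a $\chi_2^2$ variable plus an independent nonnegative term, whose mean is at most $Ch\sqrt p$ by Lemma 2.1. For large $C_1$ we have $Ch\sqrt p\le n^{-1/(4s+8)}$. Jensen's inequality gives
$$
\ell\ge\mathbb E(\chi_2^2+Ch\sqrt p)^{-1}\gtrsim\log n .
$$

Now take zero drift, choose $\alpha_i$ as in Step 5, and let
$$
\beta(Z)=\varepsilon(A'A+h^2I)^{-1}b,\qquad\varepsilon^2=\frac{ck}{n\ell}.
$$
The matrix $\mathrm ih(A'A+h^2I)^{-1}$ is the lower right block of $(\mathcal A-\mathrm ihI)^{-1}$. Hence $\|D^j\beta\|\le j!\,\varepsilon h^{-j-2}\lesssim\sqrt c$ for $0\le j\le s$, and these models lie in $\mathcal P_s$ for small $c$.

By rotation invariance, $\beta_0=\varepsilon\ell b$. The sample divergence from $P_0$ is $\frac n2\mathbb E\|A\beta(Z)\|^2\le n\varepsilon^2\ell/2=ck/2$. The same set of vectors $b$ gives
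$$
R_k(\beta_0)\gtrsim\varepsilon^2\ell^2\gtrsim\frac{k\log n}{n}.
$$
Together with Step 5, this completes the proof. ∎
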